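# Online Learning of Kalman Filtering on Chains: A Fractional Trade-off between Queries and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Zhang, Chi, Du and Hu showed that the Kalman filter for state estimation cannot be learned from outputs alone, and that one state query every $\tau$ steps gives regret $\tilde O(\tau+\sqrt T)$. Their lower bound uses systems that have the same outputs but different state coordinates. We study how far the trade-off can be improved when this ambiguity is absent. Our example is a chain: a symmetric tridiagonal system of norm at most $\rho<1$, observed at one end. For nearly uniform chains of logarithmic length, we prove that the minimax regret is $\tau^{1-h(\rho)}$ up to logarithmic factors, for every query budget including zero. The number $h(\rho)$ is a harmonic measure, given by a ratio of elliptic integrals, and every exponent in $(1/2,1)$ occurs. For all chains with couplings bounded below, we determine the gap between the exponent and $1$ up to an absolute constant factor.

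## 1 Introduction

The Kalman filter estimates the hidden state of a linear system from noisy outputs, and it needs the system model to do so. When the model is unknown, the next *output* can still be predicted with regret polylogarithmic in the horizon $T$ [2, 3, 4].

Ye et al. [1] showed that estimating the *state* is different. Rescaling the state leaves the outputs unchanged, so an algorithm that sees only outputs has regret $\Omega(T)$ [1, Theorem 5.1]. They therefore allow one noisy measurement of the whole state in every $\tau$ steps, and obtain regret $\tilde O(\tau+\sqrt T)$ with polynomial dependence on the dimension [1, Theorem 5.2].

In many applications, physics fixes the coordinates. For a heated rod with a thermometer at one end, the state lists the temperatures of consecutive segments, and each segment interacts only with its neighbors. The law of the outputs then determines the system, so the obstruction in [1] disappears. This raises two questions. *Are queries still needed when the system is identifiable? If they are, what is the best possible trade-off between queries and regret?*

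We answer both questions for chains. Write $\tau=T/\max\{Q,1\}$ for a budget of $Q$ queries. Our contributions are as follows.

- **A limitation that survives identifiability.** We construct two chains of length $O(\log T)$ such that every algorithm has regret $\tilde\Omega(\tau^{1-h(\rho)})$ on one of them. Since $h(\rho)<1/2$, a regret of $\mathrm{poly}(n,\log T)\sqrt T$ in dimension $n$ requires polynomially many queries.

- **A matching algorithm.** On nearly uniform chains we attain regret $\tilde O(\tau^{1-h(\rho)})$. This removes the $\sqrt T$ term of [1] and lowers the power of $\tau$. For $Q=T^\gamma$ with $0<\gamma<1$, the rate is polynomially smaller than both $\tau$ and the optimal rate without queries.

- **Sublinear regret on all chains.** On every chain with couplings bounded below, the same algorithm has regret $\tilde O(\tau^{1-g(\rho)})$, where $g(\rho)$ is within an absolute constant factor of $h(\rho)$. The dependence on the length of the chain is polylogarithmic.

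**Related Work.** To our knowledge, [1] gives the only earlier trade-off between state queries and regret for this problem. Tsiamis and Pappas [2] treat state prediction when the state-space basis is known and the noise statistics are not. Liu [5] classifies the minimax regret of adaptive LQG control on fixed finite-dimensional families, where the polynomial exponents are rational. Our exponent arises because the bounds must be polynomial in the dimension.

Recovering a Jacobi matrix from moments is a classical ill-conditioned problem [6]. Chen and Trogdon [7] prove stability near regular measures by perturbing a reference measure with a polynomial density. We use that device, and Lemma 3.3 is a standard estimate of the same kind. Borcea et al. [8] generate internal solutions from boundary data by Lanczos orthogonalization.

Power laws in analytic continuation, and their extremal functions, are also classical; see [9, 10, 11]. The decay bound (4) follows Demko, Moss and Smith [12], and the lower bound uses Le Cam's two-point method [13]. What is new is a two-sided reduction of filter learning to analytic continuation onto one particular ellipse, and the regret rates that follow.

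**Notations.** Coordinates start at $0$, and $e_k$ is a standard basis vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Positive constants $c,C$ depend only on $\rho$ and may change from line to line. The Chebyshev polynomials of the second kind are $U_j$, so $|U_j|\le j+1$ on $[-1,1]$.

## 2 Problem Formulation and Preliminaries

A *Jacobi matrix* is a real symmetric tridiagonal matrix, finite or semi-infinite, with diagonal entries $a_k$ and *couplings* $b_k\ge0$ in position $(k-1,k)$. We set $b_0=0$. For $n\ge2$, $0<\rho<1$ and $0<b<\rho/2$, define the class of chains
$$\mathcal J_n(\rho,b)=\{A:\ A\text{ is an }n\times n\text{ Jacobi matrix},\ \|A\|\le\rho,\ b_1,\dots,b_{n-1}\ge b\}.$$
This set is compact and convex. It contains the uniform chain, which has $a_k=0$ and $b_k=\rho/2$. When $b=(1-1/n)\rho/2$, we call its members *nearly uniform*.

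For an unknown $A\in\mathcal J_n(\rho,b)$ and a horizon $T\ge2$, consider
$$x_{t+1}=Ax_t+w_t,\qquad y_t=e_0^\top x_t+v_t,\qquad x_0=0.\tag{1}$$
A query at time $t$ returns $\tilde x_t=x_t+\tilde v_t$. All of $w_t,v_t,\tilde v_t$ are independent standard Gaussians. These systems satisfy the assumptions of [1] with constants that depend only on $\rho$. With $Y_t=(y_0,\dots,y_{t-1})^\top$, the Kalman filter is
$$\hat x_t^{\tt KF}=\mathbb E[x_t\mid Y_t]=M_t(A)Y_t .$$

**Constants.** Let $E=[-\rho,\rho]$. The function $\varphi(z)=(z+\sqrt{z^2-\rho^2})/\rho$ maps $\mathbb C\setminus E$ conformally onto the exterior of the unit disk. Put
$$\varphi_1=\varphi(1),\qquad \bar\rho=\tfrac{1+\rho}2,\qquad r=\max\{\bar\rho,\varphi_1^{-1/2}\}<1,\qquad \nu=(nT)^{-3}.$$
Let $K$ be the least odd integer with $K\ge C_0\log(nT)$. We truncate finitely many series at index $K$. Each tail is at most $CK^3r^K$, with $C$ independent of $C_0$. We fix $C_0=C_0(\rho)\ge10$ so large that all these tails are at most $\nu$.

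### 2.1 Queries and Regret

At step $t$, an algorithm announces $\hat x_t$, observes $y_t$, and decides whether to query. It may randomize, may choose its query times adaptively, and makes at most $Q\le T$ queries. As in [1], its regret is
$${\tt R}_x(T)=\sum_{t=0}^{T-1}\big(\|x_t-\hat x_t\|^2-\|x_t-\hat x_t^{\tt KF}\|^2\big).$$

A fresh answer acts as a second sensor that the benchmark lacks. To isolate the value of queries for *learning*, we let $\hat x_t$ depend only on the random seed, on $Y_t$, and on the answers to queries made up to time $t-K$. Section 5.1 discusses removing this delay. The minimax regret is
$${\tt R}^\star=\inf_{\text{algorithms}}\ \sup_{A\in\mathcal J_n(\rho,b)}\mathbb E\,{\tt R}_x(T).$$

### 2.2 The Exponents

Define
$$h=h(\rho)=\frac{\displaystyle\int_0^{\sqrt{\rho(1-\rho)/2}}\frac{du}{\sqrt{(u^2+\rho^2)(1+\rho^2u^2)}}}{\displaystyle\int_0^{1}\frac{du}{\sqrt{(u^2+\rho^2)(1+\rho^2u^2)}}},\qquad g=g(\rho)=\frac12\sqrt{\frac{1-\rho}{1+\rho}}.\tag{2}$$
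Both are continuous and positive, and both tend to $1/2$ as $\rho\to0$. As $\rho\to1$, we have $h\sim\frac{2\sqrt2}\pi\sqrt{1-\rho}$ and $h/g\to8/\pi$. Hence $h/g$ is bounded above and below by absolute constants.

| $\rho$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|
| $1-h$ | $0.53$ | $0.73$ | $0.91$ |
| $1-g$ | $0.71$ | $0.89$ | $0.96$ |

**Summary of our main results.** For chains of logarithmic length, Theorems 4.1 and 4.2 place the exponent of $\tau$ between $1-h$ and $\min\{1-g,\ 1-h+C\log(\rho/2b)\}$. The two bounds meet as $b\to\rho/2$. For nearly uniform chains they match up to logarithmic factors (Corollary 4.3).

## 3 Filters and Spectral Measures of Chains

This section collects tools used in both bounds. The lemmas are proved in Appendix A.

**Filters.** For symmetric matrices $A,A'$, let
$$d_x=\sup_{j\ge0}\|(A^j-A'^j)e_0\|,\qquad d_y=\sup_{j\ge0}|e_0^\top(A^j-A'^j)e_0|\le d_x.$$
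Let $S_t=\mathbb E\,Y_tY_t^\top$, and let primes refer to system (1) with matrix $A'$. The next lemma shows that $d_y$ controls the outputs and $d_x$ controls the filter.

**Lemma 3.1.** *Let $\|A\|,\|A'\|\le\bar\rho$ and $t\le T$. Then:*

1. *$I\preceq S_t\preceq CI$ and $\|S_t-S_t'\|\le CK^2d_y+\nu$.*
2. *$\|(M_t-M_t')Y\|\le C(K^3d_x+\nu)\|Y\|_\infty$ for all $Y\in\mathbb R^t$.*
3. *If $t\ge2K$, then $d_x\le C(\|M_t-M_t'\|_F+K^2d_y+\nu)$.*

**Lemma 3.2.** *Let ${\tt L}(A)=\sum_{t<T}\mathbb E\|\hat x_t-\hat x_t^{\tt KF}\|^2$. Every algorithm of Section 2.1 satisfies $\frac12{\tt L}(A)-1\le\mathbb E\,{\tt R}_x(T)\le2{\tt L}(A)+1$.*

**Spectral measures.** We recall some standard facts [6]. A Jacobi matrix $J$ with $\|J\|\le\rho$ has a spectral probability measure $\mu$ on $E$, with moments $m_j=e_0^\top J^je_0$. Conversely, the recurrence coefficients of the orthonormal polynomials of any probability measure on $E$ form such a matrix. We pad finite matrices with zeros when needed.

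If $b_1,\dots,b_k>0$, the orthonormal polynomials $p_0,\dots,p_k$ of $\mu$ have their zeros in $E$. They satisfy $p_j(J)e_0=e_j$ for $j\le k$, and
$$b_{j+1}p_{j+1}(z)=(z-a_j)p_j(z)-b_jp_{j-1}(z)\qquad(j<k).$$
The output covariances of (1) determine the moments, by (9) below. They therefore determine $A\in\mathcal J_n(\rho,b)$, so chains are identifiable.

Write $\psi(z)=(z-J)^{-1}e_0$ and $m(z)=\psi_0(z)=\int(z-\lambda)^{-1}d\mu(\lambda)$. The generating function of the $U_j$ gives
$$\frac1{z-\lambda}=\frac2\rho\sum_{j\ge0}\varphi(z)^{-j-1}U_j(\lambda/\rho)\qquad(\lambda\in E,\ z\notin E).\tag{3}$$
Since $e_k^\top U_j(J/\rho)e_0=0$ for $j<k$, it follows that
$$|\psi_k(z)|\le C(k+1)|\varphi(z)|^{-k-1}\qquad\text{when }|\varphi(z)|\ge\varphi_1^{1/4}.\tag{4}$$
The ellipse $|\varphi|=\varphi_1$ has semi-axes $1$ and $\sqrt{1-\rho^2}$. Hence $|\varphi|\ge\varphi_1$ on the unit circle.

**Lemma 3.3.** *Let $\mu,\mu'$ be probability measures on $E$ with Jacobi matrices $J,J'$, and suppose $b_1,\dots,b_k>0$. Put*
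$$\eta_k=\max_{i,j\le k,\ 0\le l\le2}\Big|\int\lambda^lp_ip_j\,d(\mu'-\mu)\Big|.$$
*Then the leading $(k+1)\times(k+1)$ blocks satisfy $\|J_{[k]}-J'_{[k]}\|\le C(k+1)\eta_k$. Moreover, $|b_{k+1}^2-b_{k+1}'^2|\le C(k+1)\eta_k$.*

**Harmonic measure.** Let $\Omega=\{|z|<1\}\setminus E$. Let $\omega$ be the harmonic function on $\Omega$ with boundary values $0$ on $E$ and $1$ on the unit circle. Define the *middle ellipse* and its top point by
$$\Lambda=\{z:|\varphi(z)|=\varphi_1^{1/2}\},\qquad z_*=i\sqrt{\rho(1-\rho)/2}.$$

**Lemma 3.4.** *We have $\min_\Lambda\omega=\omega(z_*)=h<1/2$. There are also $\kappa\in(0,1)$ and an analytic function $\Theta$ on $\{|z|<1/\rho\}\setminus E$ such that $\Theta(\bar z)=\overline{\Theta(z)}$, and $|\Theta|=\kappa^{\omega}$ on $\Omega$ and on the unit circle.*

## 4 Learning Kalman Filtering for State Estimation on Chains

### 4.1 Lower Bound Results

The condition $n>K$ below holds whenever $n\ge C\log T$. The proof is in Appendix B.1.

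**Theorem 4.1.** *For every $0<b<\rho/2$, every $0\le Q\le T$ and every $n>K$,*
$${\tt R}^\star\ \ge\ c\,(\rho-2b)^2\,n^{-14}\,\tau^{1-h}-C.$$

**Proof idea.** In a uniform chain, a signal that travels between site $k$ and the sensor is damped by $\varphi^{-k}$. A defect at site $k$ affects the filter through one such trip. It affects $m(z)$ only through a round trip, with weight $\varphi^{-2k}$. The largest one-way weight on the unit circle equals the round-trip weight on $\Lambda$. Learning the filter therefore amounts to learning $m$ on $\Lambda$.

The outputs reveal $m$ on the unit circle to accuracy $T^{-1/2}$. The queries reveal it near $E$ to accuracy $Q^{-1/2}$. A multiple of a power of $\Theta$ respects both bounds and has size $T^{-h/2}Q^{-(1-h)/2}$ at $z_*$. Its square, summed over $T$ steps, is $\tau^{1-h}$. The proof realizes this function as the difference between two chains.

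### 4.2 Online Learning Algorithm

Let $\ell=2\lceil\tau\rceil$, $\varepsilon_t=C_1K/\sqrt t$ and $\delta_t=\varepsilon_t\sqrt\tau$, where $C_1=C_1(\rho)$ is a large constant.

> **Algorithm 1: Online learning for state estimation on a chain.**
>
> Query at times $i\ell-1$ and $i\ell$ for each $i\ge1$ with $i\ell<T$. Output $0$ until the first update. At each power of two $t$ with $4K\le t<T$, do the following.
>
> 1. **Outputs.** For $1\le j\le K$, set $\hat m_j=\frac2t\sum_{s<t/2}(y_{s+j}-y_{s+j+2})y_s$.
> 2. **Queries.** Let $q=\lfloor t/(2\ell)\rfloor$ and
> $$\hat P=\frac1q\sum_{i=1}^q\tilde x_{i\ell-1}\tilde x_{i\ell-1}^\top-I,\qquad \hat N=\frac1q\sum_{i=1}^q\tilde x_{i\ell}\tilde x_{i\ell-1}^\top.$$
> Let $\hat A$ minimize $\|\hat N-\hat A\hat P\|_\infty$ over $\mathcal J_n(\rho,b)$. If $q=0$, let $\hat A$ be the uniform chain.
> 3. **Fusion.** Find a probability measure $\mu'$ on $E$ such that, for $1\le j\le K$,
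> $$\Big|\int\lambda^jd\mu'-\hat m_j\Big|\le\varepsilon_t,\qquad\Big|\int U_j(\lambda/\rho)\,d\mu'-e_0^\top U_j(\hat A/\rho)e_0\Big|\le\frac{(j+1)^3\delta_t}\rho.$$
> Let $B$ be the leading $n\times n$ block of its Jacobi matrix. If no such measure exists, let $B=\hat A$.
> 4. **Clipping.** If $\delta_t\le(1-\rho)/6$, obtain $A^{(t)}$ by clipping each entry of $B$ to within $\delta_t$ of the same entry of $\hat A$. Otherwise let $A^{(t)}=B$.
> 5. **Filtering.** For $t\le s<2t$, output $\hat x_s=M_s(A^{(t)})Y_s$.

The number of queries is at most $(T-1)/\tau<\max\{Q,1\}$, so it is at most $Q$. Step 2 uses only answers from times up to $t/2\le t-K$. Step 4 ensures $\|A^{(t)}\|\le\bar\rho$.

**Theorem 4.2.** *For all $n,T\ge2$, $0\le Q\le T$ and $A\in\mathcal J_n(\rho,b)$, Algorithm 1 satisfies*
$$\mathbb E\,{\tt R}_x(T)\le Cb^{-2}\log^C(nT)\,\tau^{\alpha},\qquad\alpha=\min\Big\{1-g,\ 1-h+C\log\frac\rho{2b}\Big\}.$$

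For nearly uniform chains with $n>K$, we have $\log(\rho/2b)\le2/n\le2/\log T$. The extra power of $\tau$ is then bounded, and we obtain the following.

**Corollary 4.3.** *For nearly uniform chains with $K<n\le\mathrm{polylog}(T)$, and for every $0\le Q\le T$,*
$$\frac{\tau^{1-h}}{\mathrm{polylog}(T)}-C\ \le\ {\tt R}^\star\ \le\ \mathrm{polylog}(T)\,\tau^{1-h}.$$

**Trade-off between queries and regret.** Take $\rho=0.9$ and ignore logarithms. Without queries, the optimal regret is about $T^{0.73}$. With $\sqrt T$ queries it is about $T^{0.37}$, where [1] gives $T^{0.5}$. To reach regret $\sqrt T$, about $T^{0.32}$ queries are necessary and sufficient.

**Prior knowledge and computation.** Unlike the algorithm of [1], Algorithm 1 uses the chain structure and the noise covariances. Steps 2 and 3 are semidefinite programs. For step 3, recall that $m_0,\dots,m_K$ are the moments of a measure on $E$ exactly when both matrices $(\rho m_{i+j}\pm m_{i+j+1})_{i,j<K/2}$ are positive semidefinite [14, Chapter 10]. One may take $\mu'$ to be the Gauss quadrature rule for these moments. We assume exact arithmetic and measurable tie-breaking.

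### 4.3 Proof of Theorem 4.2

**Notations used in this proof.** The symbols $\mu,m,\psi,p_k$ refer to the true chain $A$. Put $\theta=\log(\rho/2b)$ and $s_k=\max_{|z|=1}|\psi_k(z)|$. The next two lemmas are proved in Appendices B.2 and B.3.

**Lemma 4.4.** *With probability at least $1-T^{-2}$, every update satisfies $\max_{1\le j\le K}|\hat m_j-m_j|\le\varepsilon_t$ and $\|\hat A-A\|\le\delta_t$.*

**Lemma 4.5.** *For $0\le j\le k<n$:*

1. *On $\Lambda$, $|p_j|\le C(k+1)^C\varphi_1^{k/2}e^{C\theta k}$.*
2. *On the unit circle, $|p_j|\le Cs_k^{-1/(2g)}$.*

Assume the event of Lemma 4.4, fix an update time $t$, and write $\varepsilon=\varepsilon_t$ and $\delta=\delta_t$. Note that $\nu\le\varepsilon\le\delta$.

**Feasibility.** For symmetric matrices $X,X'$ of norm at most one, the generating function of the $U_j$ gives
$$U_j(X)-U_j(X')=2\sum_{i<j}U_{j-1-i}(X)(X-X')U_i(X').$$
The right side has norm at most $(j+1)^3\|X-X'\|$. Hence $\mu$ is feasible in step 3. Let $m'$ be the Cauchy transform of the measure $\mu'$ that the algorithm selects.

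**Error of the Cauchy transform.** The first constraint in step 3 gives
$$|m'-m|\le CK\varepsilon\quad\text{on the unit circle}.\tag{5}$$
By (3), $m'-m=\sum_{j\ge1}c_j\varphi^{-j-1}$ with $|c_j|\le C(j+1)$. The second constraint gives $|c_j|\le C(j+1)^3\delta$ for $j\le K$.

Let $F$ be the sum over $j\le K$. Then $|F|\le CK^4\delta$ on $\mathbb C\setminus E$. Also $|m'-m-F|\le\nu$ wherever $|\varphi|\ge\varphi_1^{1/2}$, so $|F|\le CK^4\varepsilon$ on the unit circle. The maximum principle for $\log|F|$ gives $|F|\le CK^4\delta^{1-\omega}\varepsilon^{\omega}$ on $\Omega$. By Lemma 3.4,
$$|m'-m|\le CK^4\varepsilon\,\tau^{(1-h)/2}\quad\text{on }\Lambda.\tag{6}$$

**Error at each site.** For a polynomial $P$ and a contour around $E$,
$$\int P\,d(\mu'-\mu)=\frac1{2\pi i}\oint P(z)\big(m'(z)-m(z)\big)\,dz.$$
Apply this to $P=z^lp_ip_j$, once on the unit circle and once on $\Lambda$. By (5), (6) and Lemma 4.5, for $k\le\min\{K,n-1\}$,
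$$\eta_k\le CK^C\varepsilon\,\min\big\{s_k^{-1/g},\ \tau^{(1-h)/2}\varphi_1^ke^{C\theta k}\big\}.\tag{7}$$

For $k\le n-2$ we have $|b'_{k+1}-b_{k+1}|\le|b_{k+1}'^2-b_{k+1}^2|/b$. For $k=n-1$ this entry does not occur in $A$ or $B$. Lemma 3.3 therefore gives $\|(B-A)e_k\|\le CK\eta_k/b$.

Each entry of $A$ lies in its clipping interval. So clipping does not increase the error of an entry, and it leaves that error at most $2\delta$. If there is no clipping, then $\delta>(1-\rho)/6$ and every entry has error at most $2$. In both cases,
$$\|(A^{(t)}-A)e_k\|\le C\min\{\delta,\ K\eta_k/b\}.\tag{8}$$

**Error of the filter.** The vectors $((A^{(t)})^j-A^j)e_0$ are the Laurent coefficients of
$$(z-A^{(t)})^{-1}e_0-\psi(z)=(z-A^{(t)})^{-1}(A^{(t)}-A)\psi(z).$$
Cauchy's estimate on the unit circle gives
$$d_x(A,A^{(t)})\le C\sum_ks_k\|(A^{(t)}-A)e_k\|.$$
By (4), $s_k\le C(k+1)\varphi_1^{-k}$, so the terms with $k>K$ contribute at most $\nu$. We bound each remaining term in two ways.

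First, combine (8), the first bound in (7), and the inequality $\min\{u,v\}\le u^{1-g}v^g$. The powers of $s_k$ cancel, and the term is at most $CK^Cb^{-1}\varepsilon\,\tau^{(1-g)/2}$.

Second, if $\varphi_1^k\ge\sqrt\tau$, the term is at most $Cs_k\delta\le CK\varepsilon$. If $\varphi_1^k<\sqrt\tau$, then $k\le C\log\tau$. The second bound in (7) then shows that the term is at most $CK^Cb^{-1}\varepsilon\,\tau^{(1-h)/2+C\theta}$.

Summing over $k\le K$ gives
$$d_x(A,A^{(t)})^2\le CK^Cb^{-2}\tau^\alpha/t.$$

**Overall regret upper bound.** The outputs are Gaussian with bounded variances, so $\mathbb E\|Y_T\|_\infty^4\le CK^2$. By Lemma 3.1(2), on the event of Lemma 4.4, the at most $t$ steps after an update contribute at most $CK^Cb^{-2}\tau^\alpha$ to ${\tt L}(A)$. There are at most $K$ updates. The steps before the first update contribute at most $CK$, because $\mathbb E\|\hat x^{\tt KF}_s\|^2\le C$.

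Off the event we still have $d_x\le2$. By Lemma 3.1(2) and Cauchy–Schwarz, the contribution there is at most $T\cdot CK^7\cdot T^{-1}$. Lemma 3.2 completes the proof. ∎

## 5 Extensions and Further Comparisons

### 5.1 Answers without Delay

Theorem 4.2 remains valid if answers may be used at once. The proof of Theorem 4.1 bounds ${\tt L}$ from below without using the delay. For the regret itself, Theorem 4.1 holds without the delay after subtracting $CnKQ$.

To see this, take an algorithm without delay, and replace $\hat x_t$ by $0$ whenever it queried at one of the times $t-K+1,\dots,t-1$. Whether this happens is determined by the seed, $Y_t$ and the older answers. The new algorithm therefore obeys Section 2.1. Its expected regret is larger by at most $KQ\,\mathbb E\max_t\|x_t\|^2\le CKQn$.

Thus Corollary 4.3 also holds without delay when $Q\le T^{(1-h)/(2-h)}/\mathrm{polylog}(T)$.

### 5.2 Vanishing Couplings and Short Chains

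The lower bound on the couplings cannot be dropped. Allow $b=0$, and compare $A=0$ with $A'=\beta(e_0e_1^\top+e_1e_0^\top)$. Then $d_x=\|A-A'\|=\beta$ and $d_y=\beta^2$. Apply Lemma B.1 with
$$\beta^2=c\min\Big\{\frac1{K^2\sqrt T},\ \frac{\tau}{(n+K)T}\Big\}.$$
For $n=2$ this gives regret $\tilde\Omega(\min\{\tau,\sqrt T\})-C$. So for $\tau\le\sqrt T$, the linear dependence on $\tau$ in [1] is optimal once a coupling may vanish.

The chain must also be long. The recurrence gives $|p_j|\le(3/b)^j$ on the unit circle. Using this in place of Lemma 4.5 bounds the regret of Algorithm 1 by $CK^C(3/b)^{4n+2}$. For fixed $b$, a lower bound polynomial in $T$ therefore needs $n=\Omega(\log T)$.

## 6 Conclusion

Removing the ambiguity of the state coordinates makes sublinear regret possible without queries, but queries still improve the rate by a power of $T$. On nearly uniform chains the optimal trade-off is $\tau^{1-h(\rho)}$, and the exponent measures how well an analytic function can be continued from the unit circle to the middle ellipse. For a fixed $b<\rho/2$ we have only bracketed the exponent, and its exact value remains open. Our bounds concern expected regret, and we have not optimized the logarithmic factors.

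## Appendix A. Proofs of Preliminary Results

### A.1 Proof of Lemma 3.1

Since $A$ is symmetric, for $s\le t$ we have
$$\mathbb E\,x_ty_s=\sum_{i<s}A^{t-s+2i}e_0,\qquad\mathbb E\,y_ty_s=\mathbf 1_{s=t}+\sum_{i<s}m_{t-s+2i}.\tag{9}$$
The moment $m_j$ occurs at most $j+1$ times in each row of $S_t$, and $|m_j|\le\bar\rho^j$. Bounding the spectral norm by the largest absolute row sum gives the upper bounds in part 1. The measurement noise gives $S_t\succeq I$.

Let $\Gamma_t=\mathbb E\,x_tY_t^\top$, so that $M_t=\Gamma_tS_t^{-1}$. The vector $A^je_0$ occurs in at most $j$ columns of $\Gamma_t$. Hence $\|M_t\|_F\le\|\Gamma_t\|_F\le C$ and $\|\Gamma_t-\Gamma_t'\|_F\le C(K^2d_x+Kr^K)$. The identity
$$\Gamma_t-\Gamma_t'=(M_t-M_t')S_t+M_t'(S_t-S_t')\tag{10}$$
then gives $\|M_t-M_t'\|_F\le C(K^2d_x+Kr^K)$.

Next let $L_s$ and $\Sigma_s$ be the Kalman gain and error covariance, and put $F_s=A-L_se_0^\top$. By [15],
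$$\Sigma_{s+1}=F_s\Sigma_sF_s^\top+L_sL_s^\top+I,\qquad I\preceq\Sigma_{s+1}\preceq\operatorname{Cov}(x_{s+1})\preceq(1-\bar\rho^2)^{-1}I.$$
Thus $\|L_s\|\le C$ and $F_s\Sigma_sF_s^\top\preceq\Sigma_{s+1}-I\preceq\bar\rho^2\Sigma_{s+1}$. Since also $F_0=A$, we obtain
$$\|F_{t-1}\cdots F_s\|\le C\bar\rho^{\,t-s}\qquad(0\le s<t).\tag{11}$$
The column of $M_t$ that multiplies $y_s$ is $F_{t-1}\cdots F_{s+1}L_s$. So the columns with $s<t-K$ contribute at most $\nu\|Y\|_\infty$ in part 2. The other columns contribute at most $\sqrt K\|M_t-M_t'\|_F\|Y\|_\infty$. This proves part 2.

For part 3, let $1\le j\le K$. By (9), column $t-j$ of $\Gamma_t$ minus column $t-j-2$ equals $(A^j+A^{2t-j-2})e_0$. Since $2t-j-2\ge K$, this gives $\|(A^j-A'^j)e_0\|\le2\|\Gamma_t-\Gamma_t'\|_F+\nu$. For $j>K$ the left side is at most $\nu$. Now apply (10) and part 1. ∎

### A.2 Proof of Lemma 3.2

Let $\mathcal G_t$ be generated by the seed, $Y_t$, and $(x_s,\tilde v_s)_{s\le t-K}$. Put $u_t=\mathbb E[x_t\mid\mathcal G_t]-\hat x_t^{\tt KF}$, which vanishes for $t\le K$.

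Let $t>K$. After subtracting the known effect of $x_{t-K}$, the last $K$ steps form an independent copy of (1). So $\mathbb E[x_t\mid\mathcal G_t]$ has mean square error $\operatorname{tr}\Sigma_K$.

Running the filter from $0$ on the last $K$ outputs alone gives mean square error $\operatorname{tr}\Sigma_K+\mathbb E\|F_{K-1}\cdots F_0x_{t-K}\|^2$. The Kalman filter does at least as well. By orthogonality and (11), $\mathbb E\|u_t\|^2\le n\nu$.

Let $\zeta_t=\hat x_t-\hat x_t^{\tt KF}$, which is $\mathcal G_t$-measurable. The expected regret at step $t$ equals $\mathbb E\|\zeta_t\|^2-2\,\mathbb E\,\zeta_t^\top u_t$. Use $2|\zeta_t^\top u_t|\le\frac12\|\zeta_t\|^2+2\|u_t\|^2$ and sum over $t$. ∎

### A.3 Proof of Lemma 3.3

Put $\eta=(k+1)\eta_k$. We may assume $\eta\le1/2$, since otherwise both claims are trivial. The vectors $p_0(J')e_0,\dots,p_k(J')e_0$ are supported on sites $0,\dots,k$. They form the columns of an upper triangular matrix $R$ with nonnegative diagonal. For $l=0,1,2$,
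$$R^\top(J'^l)_{[k]}R=(J^l)_{[k]}+W_l,\qquad\|W_l\|_F\le\eta.\tag{12}$$
The case $l=0$ shows that $R$ is invertible, that $\|R^{-1}\|\le\sqrt2$, and that $R-R^{-\top}=R^{-\top}W_0$.

The matrix $R^{-\top}$ is lower triangular with diagonal entries $1/R_{ii}$, and $|u-1|\le|u-1/u|$ for $u>0$. Therefore
$$\|R-I\|_F\le\|R-R^{-\top}\|_F\le\sqrt2\,\eta.$$
Now (12) gives $\|(J'^l)_{[k]}-(J^l)_{[k]}\|\le C\eta$ for $l=1,2$. The second claim follows from $(J^2)_{kk}=a_k^2+b_k^2+b_{k+1}^2$. ∎

### A.4 Proof of Lemma 3.4

On $\{|z|<1/\rho\}\setminus E$, consider the multivalued function
$$\Xi(z)=\int_\rho^z\frac{d\zeta}{\sqrt{\zeta^2-\rho^2}\,\sqrt{1-\rho^2\zeta^2}}.$$
The first root behaves like $\zeta$ at infinity, and the second is the principal root.

Along both sides of $E$, the differential $d\Xi$ is purely imaginary. At $z=e^{i\vartheta}$ it equals $i\,d\vartheta/|1-\rho^2z^2|$. So the period of $\Xi$ around $E$ is $i\varpi$ for some $\varpi>0$. The real part of $\Xi$ is single-valued, vanishes on $E$, and equals a constant $\xi_1$ on the unit circle. Hence $\omega=\operatorname{Re}\Xi/\xi_1$.

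Integrating along the imaginary axis shows that $\xi_1$ is the denominator in (2) and that $\omega(z_*)=h$. A direct computation gives $|\varphi(z_*)|^2=\varphi_1$, so $z_*\in\Lambda$.

Parametrize $\Lambda$ by $z=\rho\cosh(\frac12\log\varphi_1+i\vartheta)$. Then
$$\partial_\vartheta\operatorname{Re}\Xi=-\operatorname{Im}(1-\rho^2z^2)^{-1/2},$$
which is nonpositive in the first quadrant. By symmetry in both axes, the minimum of $\omega$ on $\Lambda$ is attained at $z_*$.

The harmonic function $\log|\varphi|/\log\varphi_1$ vanishes on $E$. On the unit circle it is at least $1$ and not constant. So it strictly exceeds $\omega$ on $\Omega$, and $h<1/2$.

Finally, take $\Theta=\exp(-2\pi\Xi/\varpi)$ and $\kappa=\exp(-2\pi\xi_1/\varpi)$. This function is single-valued and is real on $(\rho,1)$, which gives the stated symmetry. ∎

## Appendix B. Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

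We begin with a two-point bound that allows adaptive queries.

**Lemma B.1.** *There is $c_0=c_0(\rho)>0$ with the following property. Let $T\ge4K$, and let $A,A'$ be symmetric matrices of norm at most $\rho$ such that*
$$TK^4(d_y+\nu)^2+Q(n+K)\|A-A'\|^2\le c_0.\tag{13}$$
*Then every algorithm with at most $Q$ queries satisfies ${\tt L}(A)+{\tt L}(A')\ge cTd_x^2-C$.*

*Proof.* Stack $x_1,\dots,x_{T-1}$ into a vector $X$. Its precision matrix is $D^\top D$, where $D=I-Z\otimes A$ and $Z$ is the lower shift. Write $Y_T=GX+v$, where $\|G\|\le1$ and $G$ does not depend on $A$.

Given $Y_T$, the vector $X$ is Gaussian with precision $H=D^\top D+G^\top G$. We may therefore write
$$X=H^{-1}G^\top Y_T+H^{-1/2}\chi,$$
where $\chi$ is a standard Gaussian vector independent of $Y_T$. Define $X'$ from the same pair $(Y_T,\chi)$, using $H'$ in place of $H$.

We have $H,H'\succeq(1-\rho)^2I$ and $\|H-H'\|\le4\|A-A'\|$. On such matrices, the inverse and the inverse square root are Lipschitz in the spectral norm. Under $A$, the vector $X-X'$ is thus a centered Gaussian with covariance at most $C\|A-A'\|^2I$. Consequently,
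$$\mathbb E\max_t\|x_t-x_t'\|^2\le C(n+K)\|A-A'\|^2.$$

Let $\mathbb P,\mathbb P'$ be the joint laws of the seed, $Y_T$, $\chi$ and the answers under the two systems. Given the first three and the earlier answers, the next query time $t$ is determined. Its answer has law $\mathcal N(x_t,I)$ under $\mathbb P$ and $\mathcal N(x_t',I)$ under $\mathbb P'$. The chain rule and Lemma 3.1(1) give
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le C\|S_T-S_T'\|_F^2+\tfrac Q2\,\mathbb E\max_t\|x_t-x_t'\|^2\le Cc_0.$$
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/12$.

Let $V_t=\|(M_t-M_t')Y_t\|^2$. Under $\mathbb P$ this is the squared norm of a centered Gaussian vector. Hence $\mathbb EV_t^2\le3(\mathbb EV_t)^2$, and $\mathbb EV_t\ge\|M_t-M_t'\|_F^2$ because $S_t\succeq I$. The two expected losses at step $t$ sum to at least
$$\tfrac12\int V_t\,d(\mathbb P\wedge\mathbb P')\ge\tfrac12\Big(\mathbb EV_t-\sqrt{\mathbb EV_t^2/12}\Big)\ge\tfrac14\|M_t-M_t'\|_F^2.$$
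Sum over $2K\le t<T$, and apply Lemma 3.1(3) and (13). ∎

We now prove the theorem. We may assume that $T\ge4K$ and that $T$ exceeds a large constant. Otherwise the claim follows from $K<n$ and ${\tt R}^\star\ge-1$.

**The perturbation.** Choose an integer $N\ge0$ such that $\sigma=\kappa^N$ lies in $(\kappa\tau^{-1/2},\tau^{-1/2}]$. Then $|\Theta^N|=\sigma^\omega$. On $\rho<|z|<1/\rho$, expand $\Theta^N=\sum_{j\in\mathbb Z}\gamma_jz^j$. The coefficients are real, and $|\gamma_j|\le\sigma$.

The function
$$F=\sum_{j<0}\gamma_jz^j=\Theta^N-\sum_{j\ge0}\gamma_jz^j$$
is analytic on $\mathbb C\setminus E$ and vanishes at infinity. For $|z|\le\bar\rho$, we have $|F-\Theta^N|\le C\sigma$. Hence $|F(z_*)|\ge\sigma^h-C\sigma$. By the maximum principle, $|F|\le C$ on all of $\mathbb C\setminus E$.

We can therefore write $F=\frac2\rho\sum_{j\ge0}f_j\varphi^{-j-1}$, where the $f_j$ are real, $|f_j|\le C$ and $f_0=\gamma_{-1}$.

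Let $\mu^\circ$ be the semicircle law on $E$. Its orthonormal polynomials are $U_j(\lambda/\rho)$, and its Jacobi matrix $J^\circ$ is the semi-infinite uniform chain. Put
$$f(\lambda)=\sum_{j=1}^Kf_jU_j(\lambda/\rho).$$
Then $\int f\,d\mu^\circ=0$, and $|f|\le CK^2$ on $E$.

By (3), the Cauchy transform of $f\mu^\circ$ is $F_1=\frac2\rho\sum_{j=1}^Kf_j\varphi^{-j-1}$. It differs from $F$ by at most $C\sigma$ wherever $|\varphi|\ge\varphi_1^{1/2}$. Comparing Laurent coefficients on the unit circle, and values at $z_*$, gives
$$\sup_j\Big|\int\lambda^jf\,d\mu^\circ\Big|\le C\sigma,\qquad|F_1(z_*)|\ge\sigma^h-C\sigma.\tag{14}$$

**The two chains.** For a small constant $c_1$, set
$$\beta=c_1(\rho-2b)\,n^{-4}\sqrt{\tau/T},\qquad\mu'=(1+\beta f)\mu^\circ.$$
This is a probability measure on $E$. Let $J'$ be its Jacobi matrix. Let $A$ and $A'$ be the leading $n\times n$ blocks of $J^\circ$ and $J'$.

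By Cauchy–Schwarz, Lemma 3.3 applies with $\eta_{n-1}\le\beta\max_E|f|$. It gives $\|A-A'\|\le Cn^3\beta$. Thus both matrices lie in $\mathcal J_n(\rho,b)$ when $c_1$ is small.

Since $K<n$, taking leading blocks does not change the vectors $J^je_0$ for $j\le K$. So (14) gives $d_y\le C\beta\sigma+\nu$. We have $\sigma^2\le1/\tau$ and $Q\tau\le T$. The left side of (13) is therefore at most $Cc_1^2+CT^{-5}$, and (13) holds.

**The two filters differ.** Let $\Delta=J'-J^\circ$, with entries $\Delta a_k$ and $\Delta b_k$, and put $\xi=Kd_x+\nu$. For $z=\pm1$, the Neumann series gives $\|\psi'(z)-\psi^\circ(z)\|\le\xi$. Also,
$$\Delta\,\psi^\circ(z)=(z-J')\big(\psi'(z)-\psi^\circ(z)\big),\qquad\psi_k^\circ=\tfrac2\rho\varphi^{-k-1}.$$
Reading coordinate $k$ and using $\varphi(\pm1)=\pm\varphi_1$, we obtain
$$\varphi_1^{-k}\big|\Delta a_k\pm(\varphi_1\Delta b_k+\varphi_1^{-1}\Delta b_{k+1})\big|\le C\xi.$$
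Hence $\varphi_1^{-k}|\Delta a_k|\le C\xi$. The bounded sequence $u_k=\varphi_1^{-k}\Delta b_k$ satisfies $|\varphi_1u_k+u_{k+1}|\le C\xi$. Taking suprema gives $(\varphi_1-1)\sup_k|u_k|\le C\xi$.

The resolvent identity gives $\beta F_1(z_*)=\psi'(z_*)^\top\Delta\,\psi^\circ(z_*)$. By (4) and $|\varphi(z_*)|^2=\varphi_1$,
$$\beta|F_1(z_*)|\le C\sum_{k\ge0}(k+1)\varphi_1^{-k}\big(|\Delta a_k|+|\Delta b_k|\big)\le CK^2\xi+\nu.$$
Together with (14), this yields $d_x\ge cK^{-3}\beta\sigma^h-C(\beta\sigma+\nu)$.

Since $T(\beta\sigma+\nu)^2\le C$ and $K<n$, we conclude that
$$Td_x^2\ge c\,(\rho-2b)^2n^{-14}\tau^{1-h}-C.$$
Lemmas B.1 and 3.2 complete the proof. ∎

### B.2 Proof of Lemma 4.4

We use the Hanson–Wright inequality [16] in the following form. If $X$ is a centered Gaussian vector with covariance at most $CI$, and $H$ is a fixed matrix, then
$$|X^\top HX-\mathbb EX^\top HX|\le CK\|H\|_F$$
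with probability at least $1-2e^{-K}$.

This applies to the stacked outputs and to the stacked answers, since the query times are deterministic. A union bound gives the following with probability at least $1-T^{-2}$. At every update, each $\hat m_j$ is within $CK/\sqrt t$ of its mean, and each entry of $\hat P$ and $\hat N$ is within $CK/\sqrt q$ of its mean.

By (9), $\mathbb E(y_{s+j}-y_{s+j+2})y_s=m_j-m_{j+2s}$ for $j\ge1$. So $\hat m_j$ has bias at most $C/t$, which proves the first claim.

If $q=0$, then $t<8\tau$ and $\delta_t\ge2$, so the second claim is trivial. Otherwise $q\ge t/(16\tau)$. The matrix $P=\mathbb E\hat P$ satisfies $P\succeq I$, and $\mathbb E\hat N=AP$. Every chain has at most three nonzero entries in each row, each at most $1$ in absolute value. Minimality of $\hat A$ therefore gives $\|(A-\hat A)P\|_\infty\le CK/\sqrt q$.

Each row $u^\top$ of $A-\hat A$ satisfies
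$$\|u\|^2\le u^\top Pu\le\sqrt3\,\|u\|\,\|u^\top P\|_\infty.$$
Since $A-\hat A$ is tridiagonal, $\|A-\hat A\|\le CK/\sqrt q\le\delta_t$. ∎

### B.3 Proof of Lemma 4.5

The quotient $(p_k(z)-p_k(\lambda))/(z-\lambda)$ is a polynomial in $\lambda$ of degree less than $k$. By orthogonality,
$$p_k(z)\psi_k(z)=\int\frac{p_k(\lambda)^2}{z-\lambda}\,d\mu(\lambda)=:G_k(z).\tag{15}$$
The function $G_k$ is the Cauchy transform of a probability measure on $E$. So neither $G_k$ nor $\psi_k$ vanishes off $E$, and $|G_k(z)|\le1/\operatorname{dist}(z,E)$.

*Proof of part 1.* It suffices to treat $j=k$. By (4), the function
$$u=\log\big(C(k+1)\big)-\log|\varphi^{k+1}\psi_k|$$
is nonnegative and harmonic on $\{|\varphi|>\varphi_1^{1/4}\}\cup\{\infty\}$. At infinity, $\varphi\sim2z/\rho$ and $\psi_k\sim b_1\cdots b_kz^{-k-1}$. Hence $u(\infty)\le\log(C(k+1))+\theta k$. Harnack's inequality gives $u\le Cu(\infty)$ on $\Lambda$. Now apply (15).

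*Proof of part 2.* The zeros $\lambda_i$ of $p_k$ lie in $E$. Up to an additive constant, $\log|p_k(e^{i\vartheta})|^2$ equals $\sum_i\log(1+\lambda_i^2-2\lambda_i\cos\vartheta)$, which is concave in $\cos\vartheta$. So the minimum of $|p_k|$ on the unit circle is attained at $1$ or $-1$. After reflecting $\mu$ if necessary, we may assume it is attained at $1$. By (15), $s_k\le C/p_k(1)$.

Let $z_1=1+2\rho$. For $|z|=1$ and $\lambda\in E$, we have $|z-\lambda|\le1+\rho\le z_1-\lambda$. Hence $|p_j(z)|\le p_j(z_1)$. Since $|a_j|,b_j\le\rho$, the recurrence shows by induction that $p_j(z_1)$ increases with $j$. It remains to prove
$$p_k(z_1)\le C\,p_k(1)^{1/(2g)}.\tag{16}$$

For $\operatorname{Re}s>0$, let
$$\Phi_\pm(s)=\tfrac s4\,(e_0\pm e_k)^\top(\rho+s^2-A)^{-1}(e_0\pm e_k).$$
Each $\Phi_\pm$ is a nonnegative combination of functions $1/(s+x/s)$ with $x\ge0$, so its real part is nonnegative. Therefore
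$$|s\,\psi_k(\rho+s^2)|=|\Phi_+-\Phi_-|\le\sqrt{(1+|\Phi_+|^2)(1+|\Phi_-|^2)}\le|1+\Phi_+|\,|1+\Phi_-|.$$
It follows that
$$u(s)=\log\big|(1+\Phi_+)(1+\Phi_-)\big|-\log|s\,\psi_k(\rho+s^2)|$$
is nonnegative and harmonic in the right half-plane. Harnack's inequality for the half-plane gives
$$u(\sqrt{1+\rho})\le\sqrt{\tfrac{1+\rho}{1-\rho}}\;u(\sqrt{1-\rho})=\tfrac1{2g}\,u(\sqrt{1-\rho}).$$
At these two points, $\rho+s^2$ equals $z_1$ and $1$ respectively. There $0\le\Phi_\pm\le C$ and $c\le G_k\le C$. By (15), $u$ differs from $\log p_k(\rho+s^2)$ by at most $C$ at both points. This proves (16). ∎
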